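\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PL}{\mathcal{P}_\Lambda}
\newcommand{\CH}{\mathcal{H}}
\newcommand{\CG}{\mathcal{G}}
\newcommand{\CE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\St}{St}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\mc}{mc}

\title{Breaking Posterior Symmetries Makes Bayesian Matrix Factorization NP-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Bayesian low-rank matrix factorization, zero-mean Gaussian priors leave the posterior invariant under rotations of the factors. De, Salehi and Gorodetsky showed that linearly independent prior means remove this symmetry, and proposed them as a way to speed up sampling. We prove that the same change turns a tractable sampling problem into an intractable one. We work in a very favorable regime of matrix completion: the true matrix is incoherent, has condition number one and known rank, and is observed at random entries with Gaussian noise. With zero means, the posterior can be sampled in polynomial time. With \emph{any} well-conditioned means, including typical random ones, sampling is NP-hard over the \emph{same} class of data, even if only the product of the factors is wanted. For fully observed data, we extend the hardness to arbitrary prior precisions, to means on a single factor, and to the posterior mean and mode. The results are worst-case, with a rank that grows as a power of the dimension.
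\end{abstract}

\noindent\textbf{Keywords:} matrix completion, Bayesian matrix factorization, symmetry breaking, posterior sampling, NP-hardness

\section{Introduction}

In \emph{matrix completion}, an unknown matrix $X_0\in\RR^{m\times n}$ is seen only on a set $\Lambda$ of entries, and with noise:
\[
\PL(Y)=\PL(X_0+E).
\]
Here $\PL$ sets the entries outside $\Lambda$ to zero. In recommender systems and related applications one wants to predict the missing entries and to know how reliable the predictions are. The usual Bayesian approach writes $X=AB^\top$ with $A\in\RR^{m\times r}$ and $B\in\RR^{n\times r}$, places Gaussian priors on the factors, and samples the posterior by Markov chain Monte Carlo (MCMC).

\subsection{Related Works}

Point estimation is well understood. An incoherent low-rank matrix can be recovered from random entries by convex optimization \citep{cr}, and suitably regularized factored objectives have no spurious local minima \citep{glm}. The classical hardness results for completion use adversarial patterns of observed entries \citep{gg,hmrw}.

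On the Bayesian side, the standard algorithm is the Gibbs sampler of \citet{sm}. For zero-mean priors and full observations, the posterior mode is given by one singular value decomposition \citep{ns}. \citet{mr} treat a symmetric, rotation invariant model at low noise. They show that Langevin dynamics mixes in polynomial time near each component of the orbit of modes. \citet{tolbert} gives a polynomial-time sampler for a nuclear norm prior, which avoids factors.

The factors are not identifiable, since $(AW,BW^{-\top})$ has the same product as $(A,B)$. The resulting posterior symmetries are widely regarded as an obstacle to MCMC. They can be removed by reparameterizing \citep{nb} or by aligning the samples \citep{pfd}. \citet{dsg} instead change the prior. They prove that linearly independent prior means destroy every such symmetry, and recommend drawing the means at random. Their experiments show lower autocorrelations for two different samplers, which they attribute to a more favorable posterior geometry. They give no bound on the cost of sampling.

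Our proofs are related to hardness results for quadratic optimization under orthogonality constraints. \citet{llt} reduce MaxCut to general quadratic objectives, and \citet{shu} proves that the unbalanced Procrustes problem is NP-hard. In those problems the constraint and the objective are given explicitly. In ours they have to emerge from a fixed Gaussian prior and ordinary data. We produce them by second-order perturbation, an idea familiar from the gadgets of \citet{kkr}.

\subsection{Our Contributions}

We ask whether breaking the symmetry makes the posterior easier to sample. In the worst case it does the opposite. We prove three things.
\begin{itemize}
\item Theorem~\ref{thm:main} is the main result. For every choice of well-conditioned prior means, posterior sampling is NP-hard on a class of completion problems for which the zero-mean posterior is easy (Theorem~\ref{thm:zero}). The hardness holds for the identifiable matrix $X=AB^\top$, and it holds although the posterior estimates $X_0$ with vanishing relative error.
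\item Corollary~\ref{cor:gibbs} is unconditional. On such data the Gibbs sampler can have $2^r$ traps, each with its own law of $X$, and each holding the chain for $\exp(\sqrt n)$ sweeps.
\item Theorem~\ref{thm:general} covers general priors of the form studied by \citet{dsg}. Their sufficient condition for breaking the symmetry, in quantitative form, makes the posterior mean, the mode and sampling NP-hard even when no entry is missing.
\end{itemize}

In these statements the prior is fixed first, and the hard matrix depends on it. We make no claim about means drawn independently of $X_0$, or about hardness at fixed rank. In particular, the results do not contradict the experiments of \citet{dsg}.

Section~\ref{sec:setup} sets up the model and treats zero means. Section~\ref{sec:main} presents the main result, Section~\ref{sec:general} turns to general priors, and Section~\ref{sec:conclusion} concludes. The longer proofs are in the appendices.

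\section{Notations and Bayesian Inference Setup}\label{sec:setup}

\subsection{Notations}

We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_*$ for the Frobenius, spectral and nuclear norms, and $\ip{\cdot}{\cdot}$ for the trace inner product. The $k$-th largest singular value of $M$ is $\sigma_k(M)$, and its pseudo-inverse is $M^+$. The $i$-th row of $A$, as a column vector, is $\bar a_i$. The set of $n\times r$ matrices with orthonormal columns is $\St(n,r)$.

Let $\CG$ be a simple graph on $\{1,\dots,s\}$ with edge set $\CE$. For $\xi\in\{\pm1\}^s$, let $\cut(\xi)$ count the edges $ij$ with $\xi_i\ne\xi_j$. Computing $\mc(\CG)=\max_\xi\cut(\xi)$ is NP-hard \citep{gjs}.

Each result has a size parameter $\kappa\ge2$. We write $O^*(x)$ for a scalar or matrix of norm at most $\kappa^Cx$, and $\Omega^*(x)$ for a scalar that is at least $\kappa^{-C}x$. Here and below, $C$ denotes an absolute constant that may change between occurrences.

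Running times count operations on real numbers. Our reductions use polynomially bounded numbers and tolerate inverse-polynomial errors. They therefore remain valid when inputs and samples are rounded to polynomially many bits.

\subsection{Prior and Likelihood Models}

We use the model of \citet{dsg}. The columns of $A$ and $B$ are independent isotropic Gaussians. Their means form the matrices $M_a,M_b$, and their precisions form the diagonal matrices $T_a,T_b$. The noise is Gaussian with precision $\tau$. The posterior is $\pi\propto e^{-\CH}$, where
\[
\CH(A,B)=\frac\tau2\|\PL(AB^\top-Y)\|^2+\frac12\|(A-M_a)T_a^{1/2}\|^2+\frac12\|(B-M_b)T_b^{1/2}\|^2 .
\]
Until Section~\ref{sec:general} we work in the following setting, where $c>0$ is a sufficiently small absolute constant and $n$ is sufficiently large.

\begin{definition}[Regular setting]
Let $m=n$, $T_a=T_b=I$ and $\kappa=n^c$. Let $r\le\kappa$, $\tau\in[1/\kappa,\kappa]$ and $p\in[1/\kappa,1]$, and let the entries of $M_a,M_b$ lie in $[-\kappa,\kappa]$.
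\begin{itemize}
\item A matrix is \emph{regular} if it has the form $X_0=n\Phi\Psi^\top$, where $\Phi,\Psi\in\St(n,r)$ have rows of norm at most $\kappa/\sqrt n$.
\item Each entry of a regular $X_0$ is observed independently with probability $p$, with independent $\mathcal N(0,\tau^{-1})$ noise. A statement holds for \emph{typical data} if it holds with probability $1-o(1)$ over $\Lambda$ and the noise, uniformly in the other parameters.
\item The means are \emph{well conditioned} if $\sigma_r(M_a),\sigma_r(M_b)\ge\sqrt n/\kappa$.
\end{itemize}
\end{definition}

The factor $n$ in $X_0$ matches the scale of a draw from the zero-mean prior. Well-conditioned means have linearly independent columns, so they break all the symmetries considered by \citet{dsg}.

Means with independent $\mathrm{Uniform}(0,1)$ entries, as used in that paper, are well conditioned with probability $1-o(1)$. Indeed, $M_a^\top M_a/n$ has expectation at least $I/12$, and its entries deviate by $O(\sqrt{\log n/n})$ by Hoeffding's inequality. These means stay well conditioned when multiplied by $n^{-c/2}$, so they may be vanishingly small compared with the prior standard deviation.

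\subsection{The Posterior and its Symmetries}

The data determine $X$ approximately, but say nothing about how it is factored. The factorizations of $X_0$ are $(\sqrt n\,\Phi W,\sqrt n\,\Psi W^{-\top})$ with $W$ invertible. On this orbit $\CH$ equals a constant plus $n\,e(W)$, where
\begin{equation}\label{eq:e}
e(W)=\tfrac12\|W\|^2+\tfrac12\|W^{-1}\|^2-\ip{N_a}{W}-\ip{N_b}{W^{-\top}}
\end{equation}
and $N_a=\Phi^\top M_a/\sqrt n$, $N_b=\Psi^\top M_b/\sqrt n$. A posterior draw nearly minimizes this \emph{orbit energy}.

\begin{proposition}\label{prop:conc}
For typical data, the following holds with posterior probability at least $1-\exp(-n^{8/9}/2)$. There is a matrix $W$, with $W=O^*(1)$ and $W^{-1}=O^*(1)$, such that
\begin{equation}\label{eq:good}
\frac{A}{\sqrt n}=\Phi W+O^*(n^{-1/8}),\quad
\frac{B}{\sqrt n}=\Psi W^{-\top}+O^*(n^{-1/8}),\quad
e(W)\le\min e+2n^{-1/9}.
\end{equation}
Moreover, for each minimizer $W_*$ of $e$, the posterior probability that \eqref{eq:good} holds with $W=W_*$ is at least $\exp(-O^*(n^{7/8}))$.
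\end{proposition}

The proof is in Appendix~\ref{app:conc}. With zero means, $e(W)=r+\frac12\|W-W^{-\top}\|^2$. Every orthogonal matrix is then a minimizer, and a sampler has nothing to search for.

\begin{theorem}[Sampling with zero-mean priors]\label{thm:zero}
Let $M_a=M_b=0$. There is a polynomial-time algorithm with input $(\Lambda,\PL(Y),r,p,\tau)$ whose output $(A,B)$ is within total variation distance $1/n$ of the posterior, for every regular $X_0$ and typical data.
\end{theorem}

This is the baseline for our comparison. It is in the spirit of \citet{mr}, and we prove it in Appendix~\ref{app:zero} by reduction to log-concave sampling.

\section{Hardness with Non-Zero Mean Priors}\label{sec:main}

With non-zero means the rotations are no longer equivalent, and a sampler must find the best one. At first sight this is easy, since $e$ is affine on the orthogonal group. But the affine part is constant when $N_b=-N_a$. The energy is then decided by the small stretch that the means induce in $W$, and this response is quadratic in the rotation. It is rich enough to encode a graph.

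Given a graph $\CG$ on $\{1,\dots,r\}$, let $D=\diag(1,\dots,r)$ and define
\[
J_{ij}=\begin{cases}\dfrac{j^2-i^2}{2\sqrt{ij}}&\text{if }i<j\text{ and }ij\in\CE,\\[2mm]0&\text{otherwise,}\end{cases}
\qquad c_\CG=\sum_{i<j}\frac{J_{ij}^2}{(i+j)^2}.
\]

\begin{proposition}\label{prop:cut}
Let $0<\epsilon\le\kappa^{-C}$ for a sufficiently large absolute constant $C$, and let
\begin{equation}\label{eq:N}
N_a=\epsilon^2D+\tfrac14\epsilon^5J,\qquad N_b=-\epsilon^2D+\tfrac14\epsilon^5J .
\end{equation}
If $e(W)\le\min e+\epsilon^7$, then $W=\diag(\xi)+O^*(\epsilon)$ for a maximum cut $\xi$ of $\CG$, and
\[
\epsilon^{-1}\ip{J}{W}=c_\CG+\mc(\CG)+O^*(\sqrt\epsilon).
\]
If $\CG$ has no edges, every $\xi\in\{\pm1\}^r$ arises in this way from an exact minimizer. The implied constants do not depend on $\epsilon$.
\end{proposition}

The proof is in Appendix~\ref{app:cut}. For any well-conditioned means, the overlaps \eqref{eq:N} can be realized by slightly tilting the singular vectors of $X_0$. This gives our main result.

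\begin{theorem}[Hardness of the symmetry-broken posterior]\label{thm:main}
Let $M_a,M_b$ be any well-conditioned means, and let $\CG$ be a graph on $r$ vertices. In randomized polynomial time, with probability $1-o(1)$, one can construct a regular $X_0=n\Phi\Psi^\top$ such that the following hold for typical data.
\begin{enumerate}
\item[(a)] With posterior probability at least $1-\exp(-n^{8/9}/2)$, the diagonals of $\Phi^\top A$ and $\Psi^\top B$ have the same signs, and these signs form a maximum cut of $\CG$.
\item[(b)] From $\lceil\sqrt n\rceil$ independent posterior draws of the product $X=AB^\top$, without the factors, one can compute $\mc(\CG)$ in polynomial time with probability $1-o(1)$.
\end{enumerate}
\end{theorem}

Part (b) may be surprising, since $X$ is constant along an orbit. The reason is that the prior also pulls $A$ towards $M_a$ in directions normal to the orbit. This displaces $X$ by an amount that depends on $W$, and the displacement can be detected in the residuals. The proof is in Appendix~\ref{app:main}. We draw two consequences here.

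\begin{corollary}\label{cor:np}
Fix constants $p\in(0,1]$ and $\tau>0$. Let the means be produced by a randomized polynomial-time rule that makes them well conditioned with probability $1-o(1)$, such as independent $\mathrm{Uniform}(0,1)$ entries. Suppose that, with probability $1-o(1)$ over the means, an algorithm samples the posterior of $X$ within total variation distance $1/n$ for every regular $X_0$ and typical data. If it runs in polynomial time, then $\mathrm{NP}\subseteq\mathrm{BPP}$. If it runs in time $2^{o(r)}n^{O(1)}$, then MaxCut on $r$ vertices can be solved in randomized time $2^{o(r)}$.
\end{corollary}

\begin{proof}
Given $\CG$, take $n=\lceil r^{1/c}\rceil$. Generate the means, the matrix $X_0$ of Theorem~\ref{thm:main}, and the data. Then $\lceil\sqrt n\rceil$ independent runs of the algorithm are jointly within total variation distance $o(1)$ of exact draws, and part (b) applies.
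\end{proof}

Theorem~\ref{thm:zero} applies to the very data sets used in this reduction. Thus the hardness is caused by the prior means.

\begin{corollary}\label{cor:gibbs}
Take the graph with no edges in Theorem~\ref{thm:main}, and typical data. For $\xi\in\{\pm1\}^r$, let $\pi_\xi$ be the posterior conditioned on the diagonal of $\Psi^\top B$ having signs $\xi$. Start the Gibbs sampler, which alternately redraws $A$ and $B$, from $\pi_\xi$. With probability $1-o(1)$, it keeps these signs for $\exp(\sqrt n)$ sweeps. Moreover, $\xi$ can be recovered with probability $1-o(1)$ from $\lceil\sqrt n\rceil$ independent draws of $X$ under $\pi_\xi$.
\end{corollary}

\begin{proof}
By Propositions~\ref{prop:conc} and~\ref{prop:cut}, the density of $\pi_\xi$ with respect to $\pi$ is at most $\exp(O^*(n^{7/8}))$. Each update preserves $\pi$, and hence this bound. So \eqref{eq:good} fails after any given update with probability at most $\exp(-n^{8/9}/3)$. While \eqref{eq:good} holds, $A$ and $B$ carry the same signs. An update changes only one of them, so it cannot change the signs. A union bound proves the first claim. The second is proved in Step~3 of Appendix~\ref{app:main}.
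\end{proof}

\section{Hardness for General Priors}\label{sec:general}

Theorem~\ref{thm:main} uses means on both factors and equal precisions. \citet{dsg} allow arbitrary precisions, and show that linearly independent means on one factor already break the symmetry. If we allow arbitrary data, this weaker condition also implies hardness.

\begin{theorem}[General symmetry-breaking priors]\label{thm:general}
Let all entries be observed, and let $\min\{m,n\}\ge3r$ and $r\ge3s$. Let $\kappa\ge m+n$ be such that $\tau$ and all prior precisions lie in $[1/\kappa,\kappa]$, the entries of the means lie in $[-\kappa,\kappa]$, and
\[
\max\{\sigma_{2s}(M_a),\sigma_{2s}(M_b)\}\ge1/\kappa .
\]
Given a graph $\CG$ on $s$ vertices, one can compute in time $\kappa^{O(1)}$ a matrix $Y$ and a linear functional $\ell$, both of norm $O^*(1)$, such that
\[
|\ell(X)-\mc(\CG)|\le1/3
\]
in each of the following cases: $X$ is the product at a global posterior mode; $X$ is the posterior mean of $AB^\top$; or, with probability at least $1-e^{-\kappa}$, $X$ is a posterior draw.
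\end{theorem}

If one factor has linearly independent means, in the quantitative sense that $\sigma_r\ge1/\kappa$, we may take $s=\lfloor r/3\rfloor$. The theorem also applies when only part of the symmetry is broken, since means of rank $2s$ suffice. With zero means, by contrast, the mode costs one singular value decomposition for every $Y$ \citep{ns}.

The proof, in Appendix~\ref{app:general}, chooses $Y$ with $r+s$ nearly equal singular values. Selecting $r$ directions among them then becomes an unbalanced Procrustes problem.

\section{Conclusion}\label{sec:conclusion}

A posterior symmetry spares the sampler a choice, because all points of an orbit are equally good. Non-zero prior means rank these points, and we have shown that finding the best one is NP-hard. The difficulty reaches the identifiable matrix $X$, and it occurs on data for which the symmetric posterior is easy. Methods that fix the rotation without changing the law of $X$ are not subject to this reduction.

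Our constant $c$ is small, and we have not tried to optimize it. It would be useful to know how small the overlap between the means and the singular vectors of $X_0$ must be for sampling to become tractable again. The same question arises for tensor factorizations.

\appendix

\section{Proof of Proposition~\ref{prop:conc}}\label{app:conc}

We begin with a crude tail bound that holds for all the posteriors in this paper.

\begin{lemma}\label{lem:tail}
Let $z_0=(A_0,B_0)$. Suppose that $R\ge2$ bounds $m,n,r$, all precisions and their reciprocals, and the absolute values of the entries of $\PL(Y),M_a,M_b,A_0,B_0$. Then for $u\ge0$,
\[
\pi\big(\CH\ge\CH(z_0)+u\big)\le\exp\big(C(m+n)r\log R-u/2\big).
\]
\end{lemma}

\begin{proof}
Let $d=(m+n)r$ and $h_0=\CH(z_0)$. The function $\CH$ is a nonnegative quartic with coefficients at most $R^C$. Hence $h_0\le R^C$, and $\CH\le h_0+1$ on a cube of side $R^{-C}$ around $z_0$. This gives $\int e^{-\CH}\ge R^{-Cd}e^{-h_0-1}$.

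Put $\theta=1/(2+h_0)$. Where $\CH\ge h_0+u$, we have $e^{-\CH}\le e^{1-h_0-u/2}e^{-\theta\CH}$. Dropping the likelihood term gives $\int e^{-\theta\CH}\le(CR/\theta)^{d/2}$. Dividing the two bounds proves the lemma.
\end{proof}

The proof of the proposition has three steps. Step~1 lists the properties of typical data. Step~2 shows that $X$ is close to $X_0$. Step~3 studies the factors given $X$. Note that $\log n=O^*(1)$.

\medskip\noindent\textbf{Step 1.} Let $\mathbf 1$ be the all-ones matrix, and let $\mathcal T=\{\Phi U^\top+V\Psi^\top:U,V\in\RR^{n\times r}\}$. With probability $1-o(1)$:
\begin{enumerate}
\item[(D1)] $\PL(\mathbf 1)-p\mathbf 1$, $\PL(X_0)-pX_0$ and $\PL(E)$ have spectral norm $O^*(\sqrt n)$.
\item[(D2)] $\|\PL(\Delta)\|^2\ge\frac p2\|\Delta\|^2$ for all $\Delta\in\mathcal T$.
\item[(D3)] $|\ip{\PL(E)}{\Delta}|\le O^*(\sqrt n)(1+\|\PL(\Delta)\|)$ for all $\Delta=AB^\top-X_0$ with $\|A\|,\|B\|\le n^2$.
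\end{enumerate}
For (D1), an $n\times n$ matrix with independent centered entries of sub-Gaussian norm at most $L$ has spectral norm at most $CL\sqrt n$ with probability at least $1-2e^{-n}$ \citep[Theorem 4.4.5]{ver}.

For (D2), we use \citet[Theorem 4.1]{cr}. If the rows of $\Phi,\Psi$ have squared norm at most $\mu r/n$ and $pn\ge C\mu r\log n$, then $\|\mathcal P_{\mathcal T}\PL\mathcal P_{\mathcal T}-p\mathcal P_{\mathcal T}\|_2\le p/2$ with probability at least $1-3n^{-2}$. Here $\mathcal P_{\mathcal T}$ is the orthogonal projection on $\mathcal T$, and we take $\mu r=\kappa^2$.

For (D3), take an $n^{-5}$-net of the pairs $(A,B)$, of size $\exp(Cnr\log n)$. Given $\Lambda$, the inner product at a net point is a centered Gaussian of variance $\|\PL(\Delta)\|^2/\tau$. A union bound proves the claim on the net. Moving to the nearest net point changes $\Delta$ by $O(n^{-3})$, and $\PL(E)=O^*(n)$ by (D1), so the claim holds everywhere.

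\medskip\noindent\textbf{Step 2.} Apply Lemma~\ref{lem:tail} with $z_0=(\sqrt n\Phi,\sqrt n\Psi)$ and $R=n$. With posterior probability at least $1-e^{-n}$,
\[
\CH(A,B)\le\tfrac\tau2\|\PL(E)\|^2+O^*(n).
\]
On this event $A,B=O^*(n)$, so (D3) applies to $\Delta=X-X_0$. Expanding the likelihood term then gives
\begin{equation}\label{eq:apriori}
\|\PL(\Delta)\|^2+\|A\|^2+\|B\|^2=O^*(n).
\end{equation}

We first control the rows of moderate size. Let $I_a=\{i:\|\bar a_i\|\le n^{1/8}\}$ and $I_b=\{j:\|\bar b_j\|\le n^{1/8}\}$. Their complements have $O^*(n^{3/4})$ elements. Write $\Delta_{ij}=u_i^\top v_j$, where $u_i$ and $v_j$ are the rows of $[A,-\sqrt n\Phi]$ and $[B,\sqrt n\Psi]$. Then $\Delta_{ij}^2=\ip{u_i\otimes u_i}{v_j\otimes v_j}$, so the matrix $(\Delta_{ij}^2)_{I_a\times I_b}$ has nuclear norm at most
\[
\Big(\sum_{i\in I_a}\|u_i\|^4\Big)^{1/2}\Big(\sum_{j\in I_b}\|v_j\|^4\Big)^{1/2}=O^*(n^{5/4}).
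\]
Pairing it with $\PL(\mathbf 1)-p\mathbf 1$, as in spectral analyses of completion \citep{bj}, we obtain
\[
p\sum_{I_a\times I_b}\Delta_{ij}^2\le\|\PL(\Delta)\|^2+O^*(n^{7/4})=O^*(n^{7/4}).
\]
Let $A',B'$ be $A,B$ with the rows outside $I_a,I_b$ set to zero, and let $X'=A'B'^\top$. The entries of $X_0$ are $O^*(1)$, so $X'=X_0+O^*(n^{7/8})$.

We next control the remaining rows $A''=A-A'$. Since $\sigma_r(X')\ge n/2$, the bound \eqref{eq:apriori} gives $\sigma_r(A'),\sigma_r(B')=\Omega^*(\sqrt n)$. Therefore
\[
B'=(A'^+X')^\top=\Psi V+O^*(n^{3/8})
\]
for an $r\times r$ matrix $V$ with $\sigma_r(V)=\Omega^*(\sqrt n)$. As $A''V^\top\Psi^\top\in\mathcal T$, (D2) yields
\[
\|\PL(A''B'^\top)\|\ge\Omega^*(\sqrt n)\,\|A''\| .
\]
But $A''B'^\top$ is the restriction of $X=X_0+\Delta$ to $I_a^c\times I_b$, so the left side is $O^*(n^{7/8})$. Hence $A''=O^*(n^{3/8})$, and likewise $B-B'=O^*(n^{3/8})$. We conclude that, with posterior probability at least $1-e^{-n}$,
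\begin{equation}\label{eq:consistent}
X=X_0+O^*(n^{7/8}).
\end{equation}

\medskip\noindent\textbf{Step 3.} Almost every pair $(A,B)$ can be written uniquely as
\begin{equation}\label{eq:coords}
A=\sqrt n(\Phi+F)W,\qquad B=\sqrt n(\Psi+G)K^\top W^{-\top},
\end{equation}
with $\Phi^\top F=\Psi^\top G=0$ and with $K,W$ invertible. The product $X=n(\Phi+F)K(\Psi+G)^\top$ determines $(F,G,K)$, and conversely.

Passing to $F$ and $G$ contributes the Jacobians $|\det W|^{n-r}$ and $|\det(KW^{-1})|^{n-r}$. Passing from $K^\top W^{-\top}$ to $K$ contributes $|\det W|^{-r}$. Thus
\begin{equation}\label{eq:jac}
dA\,dB\propto|\det K|^{n-r}|\det W|^{-r}\,dF\,dG\,dK\,dW .
\end{equation}
So, given $X$, the law of $W$ is the prior density times the Haar measure $|\det W|^{-r}dW$, as in \citet{ls}.

Fix $X$ satisfying \eqref{eq:consistent}. Put $\delta=n^{-1/8}$ and $\nu(W)=\|W\|^2+\|W^{-1}\|^2\ge2$. Then $F$, $G$ and $K-I$ are $O^*(\delta)$. The conditional density of $W$ is therefore proportional to $w(W)=|\det W|^{-r}\exp(-ne_X(W))$, where
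\[
e_X(W)=e(W)+O^*(\delta)\,\nu(W).
\]
Both $e$ and $e_X$ are at least $\nu/5-O^*(1)$. Also $e_*=\min e=O^*(1)$. Hence $\nu=O^*(1)$ wherever $e$ or $e_X$ is at most $e_*+1$, and $\inf e_X\ge e_*-O^*(\delta)$.

The ball of radius $1/n$ around a minimizer $W_*$ of $e$ has volume at least $\exp(-O^*(1))$, and on it $e_X\le e_*+O^*(\delta)$. Thus
\[
\int_{\|W-W_*\|\le1/n}w\ \ge\ \exp\big(-ne_*-O^*(n^{7/8})\big).
\]
On the other hand $|\det W|^{-r}\le\|W^{-1}\|^{r^2}$, so $\int|\det W|^{-r}\exp(-e_X)\,dW\le\exp(O^*(1))$. For every real $a$ it follows that
\[
\int_{e_X\ge a}w\ \le\ \exp\big(-(n-1)a+O^*(1)\big).
\]
With $a=e_*+n^{-1/9}$, the event $e_X\ge a$ has conditional probability at most $\exp(-n^{8/9}+O^*(n^{7/8}))$. Outside this event \eqref{eq:good} holds, which proves the first claim.

With $a=\inf e_X$, we see that the ball around $W_*$ has conditional probability at least $\exp(-O^*(n^{7/8}))$. On that ball we may replace $W$ by $W_*$ in \eqref{eq:good}, which proves the second claim. \qed

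\section{Proof of Theorem~\ref{thm:zero}}\label{app:zero}

We use the following consequence of \citet{lv}. Let $V$ be convex and $L$-Lipschitz on a Euclidean ball of radius $\rho$. Then the density proportional to $e^{-V}$ on the ball can be sampled within total variation distance $\eta$ in time polynomial in the dimension, $L\rho$ and $1/\eta$.

\medskip\noindent\textbf{Step 1: a ball containing the posterior mass.} Let $\hat\Phi,\hat\Psi$ contain the top $r$ singular vectors of $\PL(Y)/p$. By (D1), the best rank-$r$ approximation of this matrix is $X_0+O^*(\sqrt n)$, and its nonzero singular values are $n+O^*(\sqrt n)$. So $\hat\Phi\hat\Psi^\top=\Phi\Psi^\top+O^*(n^{-1/2})$. After multiplying $\Phi$ and $\Psi$ on the right by a common orthogonal matrix, we have $\hat\Phi=\Phi+O^*(n^{-1/2})$ and $\hat\Psi=\Psi+O^*(n^{-1/2})$.

Use the coordinates \eqref{eq:coords} with $\hat\Phi,\hat\Psi$ in place of $\Phi,\Psi$. Write $W=S^{1/2}Q$ with $S$ positive definite and $Q$ orthogonal, so that $dW\propto(\det S)^{-1/2}dS\,dQ$. By \eqref{eq:jac}, $Q$ is uniform and independent of $(F,G,K,S)$. On $\det K>0$, the latter has density proportional to $e^{-V}$, where
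\begin{align*}
V&=\tfrac\tau2\|\PL(X-Y)\|^2+n\varphi,\\
\varphi&=\tfrac12\tr\big[(I+F^\top F)S\big]+\tfrac12\tr\big[K(I+G^\top G)K^\top S^{-1}\big]-\tfrac{n-r}{n}\log\det K+\tfrac{r+1}{2n}\log\det S .
\end{align*}
By Proposition~\ref{prop:conc}, $F$, $G$, $K-I$ and $S-I$ are all $O^*(n^{-1/18})$, except with probability $\exp(-n^{8/9}/2)$. It therefore suffices to sample on the ball of radius $\rho=n^{-1/20}$ around $(0,0,I,I)$. On this ball $V$ has a polynomially bounded gradient.

\medskip\noindent\textbf{Step 2: convexity.} Differentiate along a direction $(v,\dot S)$, where $v=(\dot F,\dot G,\dot K)$. On the ball,
\[
\dot X/n=\dot F\hat\Psi^\top+\hat\Phi\dot K\hat\Psi^\top+\hat\Phi\dot G^\top+O^*(\rho)\|v\| .
\]
The three displayed terms are mutually orthogonal. Their sum has norm $\|v\|$ and lies within $O^*(\rho)\|v\|$ of $\mathcal T$. By (D2), $\|\PL(\dot X)\|^2\ge pn^2\|v\|^2/4$. Moreover $\|\ddot X\|_*=O^*(n)\|v\|^2$, and $\|\PL(X-Y)\|_2=O^*(n\rho)$ by (D1). So the likelihood term has second derivative
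\[
\tau\|\PL(\dot X)\|^2+\tau\ip{\PL(X-Y)}{\ddot X}\ \ge\ \tau pn^2\|v\|^2/8 .
\]
The second and third derivatives of $\varphi$ are $O^*(1)$. At the center of the ball, its second derivative along $\dot S$ is $(1-\frac{r+1}{2n})\|\dot S\|^2$. Throughout the ball, therefore,
\[
\ddot V\ge\frac{\tau pn^2}{8}\|v\|^2-O^*(n)\big(\|v\|^2+\|v\|\|\dot S\|\big)+\frac n2\|\dot S\|^2\ge0 .
\]
The algorithm samples $(F,G,K,S)$ on the ball with $\eta=1/(2n)$, draws a uniform $Q$, and returns the corresponding $(A,B)$. \qed

\section{Proof of Proposition~\ref{prop:cut}}\label{app:cut}

Step~1 eliminates the stretch in $W$. Step~2 shows that the remaining rotation is close to a sign matrix. Step~3 computes its energy. All implied constants are independent of $\epsilon$.

\medskip\noindent\textbf{Step 1.} By the polar decomposition, invertible matrices correspond bijectively to pairs of an orthogonal $Q$ and a symmetric $S$ through
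\[
W=Q\big((I+S^2)^{1/2}+S\big),\qquad W^{-\top}=Q\big((I+S^2)^{1/2}-S\big).
\]
Substituting this and \eqref{eq:N} into \eqref{eq:e} gives
\begin{equation}\label{eq:eQS}
e(W)=r+2\|S\|^2-2\epsilon^2\ip{Q^\top D}{S}-\tfrac12\epsilon^5\ip{J}{Q(I+S^2)^{1/2}}.
\end{equation}
Define
\[
\Theta=Q^\top D-DQ,\qquad h(Q)=\|\Theta\|^2-4\epsilon\ip{J}{Q}.
\]
The symmetric part of $Q^\top D$ has squared norm $\|D\|^2-\|\Theta\|^2/4$. Also $\|(I+S^2)^{1/2}-I\|\le\|S\|^2/2$. Completing the square in \eqref{eq:eQS}, we get
\begin{equation}\label{eq:square}
e(W)=r-\frac{\epsilon^4}{2}\|D\|^2+2\Big\|S-\frac{\epsilon^2}{4}(Q^\top D+DQ)\Big\|^2+\frac{\epsilon^4}{8}h(Q)+O^*(\epsilon^5)\|S\|^2 .
\end{equation}
If $\CG$ has no edges, then $J=0$ and the error term is absent. In that case each $Q=\diag(\xi)$, with $S=\epsilon^2QD/2$, is an exact minimizer.

Now let $e(W)\le\min e+\epsilon^7$. Since $e(I)=r$, equation \eqref{eq:eQS} gives $S=O^*(\epsilon^2)$, so $W=Q+O^*(\epsilon^2)$. In \eqref{eq:square}, compare $W$ with the matrix whose rotation minimizes $h$ and whose $S$ makes the square vanish. Both error terms are $O^*(\epsilon^9)$, and hence
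\begin{equation}\label{eq:hmin}
h(Q)\le\min h+O^*(\epsilon^3).
\end{equation}

\medskip\noindent\textbf{Step 2.} Direct expansion shows that
\[
QD^2-D^2Q=D\Theta-Q\Theta Q^\top D .
\]
The $(i,j)$ entry of the left side is $(j^2-i^2)q_{ij}$. So the off-diagonal entries of $Q$ are $O^*(\|\Theta\|)$. Since $J$ has zero diagonal and $h(I)=0$, inequality \eqref{eq:hmin} gives
\[
\|\Theta\|^2\le O^*(\epsilon)\|\Theta\|+O^*(\epsilon^3).
\]
Thus $\Theta$ and the off-diagonal entries of $Q$ are $O^*(\epsilon)$.

\medskip\noindent\textbf{Step 3.} Let $Q$ be any orthogonal matrix with off-diagonal entries $O^*(\epsilon)$. From $QQ^\top=I$ we get signs $\xi_i$ such that
\[
q_{ii}=\xi_i+O^*(\epsilon^2),\qquad q_{ji}=-\xi_i\xi_jq_{ij}+O^*(\epsilon^2)\quad(i\ne j).
\]
For $i<j$ put $x_{ij}=q_{ij}/\epsilon$ and $\lambda_{ij}=(i+\xi_i\xi_j\,j)^2\ge1$. Then
\[
\Theta_{ij}=jq_{ji}-iq_{ij}=-\epsilon(i+\xi_i\xi_j\,j)x_{ij}+O^*(\epsilon^2).
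\]
On each edge, $J_{ij}^2\big((j-i)^{-2}-(i+j)^{-2}\big)=1$ by the choice of $J$. Therefore $\sum_{i<j}J_{ij}^2/\lambda_{ij}=c_\CG+\cut(\xi)$. As $\Theta$ is skew-symmetric, we obtain
\begin{equation}\label{eq:ising}
\frac{h(Q)}{2\epsilon^2}=\sum_{i<j}\lambda_{ij}\Big(x_{ij}-\frac{J_{ij}}{\lambda_{ij}}\Big)^2-c_\CG-\cut(\xi)+O^*(\epsilon).
\end{equation}

For any $\xi$, take $Q=\exp(\epsilon K)\diag(\xi)$, where $K$ is skew-symmetric with $K_{ij}=\xi_jJ_{ij}/\lambda_{ij}$ for $i<j$. This makes the sum of squares in \eqref{eq:ising} equal to $O^*(\epsilon^2)$. Hence $\min h/(2\epsilon^2)\le-c_\CG-\mc(\CG)+O^*(\epsilon)$.

Return to the matrix $Q$ in \eqref{eq:hmin}. Cut sizes are integers, so \eqref{eq:ising} forces $\cut(\xi)=\mc(\CG)$. It also forces $x_{ij}=J_{ij}/\lambda_{ij}+O^*(\sqrt\epsilon)$. Thus $\epsilon^{-1}\ip JQ=c_\CG+\mc(\CG)+O^*(\sqrt\epsilon)$. Since $W=Q+O^*(\epsilon^2)$, the proposition follows. \qed

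\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Fix $\epsilon=\kappa^{-C_0}$ with a large absolute constant $C_0$. Then take $c$ small enough that $2n^{-1/9}\le\epsilon^7$, and that the errors $O^*(n^{-1/8})$ below are at most $\epsilon^7$ as well.

\medskip\noindent\textbf{Step 1: the matrix $X_0$.} Let $N_a$ be as in \eqref{eq:N}, and put $F=\sqrt n\,M_a(M_a^\top M_a)^{-1}$. Since the means are well conditioned, $F$ and the rows of $\sqrt nF$ are $O^*(1)$. Let $\Phi_\perp$ be a uniformly random orthonormal $r$-frame orthogonal to the columns of $M_a$. Set
\begin{equation}\label{eq:frame}
\Phi=FN_a^\top+\Phi_\perp\big(I-N_aF^\top FN_a^\top\big)^{1/2}.
\end{equation}
This is well defined because $N_a=O^*(\epsilon^2)$. It satisfies $\Phi^\top\Phi=I$ and $\Phi^\top M_a=\sqrt nN_a$.

Each column of $\Phi_\perp$ is uniform on the unit sphere of a space of dimension $n-r$. So, with probability $1-o(1)$, all entries of $\Phi_\perp$ are $O(\sqrt{\log n/n})$. The rows of $\sqrt n\Phi$ then have norm at most $1+O(\sqrt{r\log n})\le\kappa$. Construct $\Psi$ from $M_b$ and $N_b$ in the same way. The matrix $X_0=n\Phi\Psi^\top$ is regular and has the overlaps \eqref{eq:N}.

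\medskip\noindent\textbf{Step 2: the factors.} On the event \eqref{eq:good}, Proposition~\ref{prop:cut} applies to $W$. Both $\Phi^\top A/\sqrt n$ and $\Psi^\top B/\sqrt n$ then equal $\diag(\xi)+O^*(\epsilon)$, for the same maximum cut $\xi$. This proves (a).

\medskip\noindent\textbf{Step 3: the product.} The matrix $M_\perp=(I-\Phi\Phi^\top)M_a=M_a-\sqrt n\Phi N_a$ has $\sigma_r(M_\perp)\ge\sqrt n/(2\kappa)$. Hence $L=\sqrt nM_\perp^+$ satisfies
\[
L=O^*(1),\qquad L\Phi=0,\qquad LM_a=\sqrt n\,I .
\]
Consider the statistic
\[
Z(X)=\tau L\,\PL(X-Y)\,X^+X\,\Psi ,
\]
which depends on a draw only through $X$. The projector $X^+X$ is computed stably from the top $r$ right singular vectors, since $\sigma_r(X)\ge n/2$ on \eqref{eq:good}.

Let $\Gamma=\nabla_A\CH=\tau\PL(X-Y)B+A-M_a$. Almost surely $X^+X=BB^+$, and so
\begin{equation}\label{eq:Z}
Z(X)=(\sqrt n\,I-LA)B^+\Psi+L\Gamma B^+\Psi .
\end{equation}
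On the event \eqref{eq:good}, we have $LA=O^*(n^{3/8})$ and $\sqrt nB^+=W^\top\Psi^\top+O^*(n^{-1/8})$. In particular $\|B^+\|\le1$, and the first term of \eqref{eq:Z} is $W^\top+O^*(n^{-1/8})$.

The second term is centered noise. Given $B$, the rows of $A$ are independent Gaussians with precision matrices
\[
P_i=I+\tau\sum_{j:(i,j)\in\Lambda}\bar b_j\bar b_j^\top\preceq I+\tau B^\top B .
\]
So, given $B$, the rows of $\Gamma$ are independent with laws $\mathcal N(0,P_i)$. Let $\zeta=L\Gamma B^+\Psi$ if $\|B^+\|\le1$, and $\zeta=0$ otherwise. Then
\[
\mathbb E[\zeta\mid B]=0,\qquad\mathbb E\big[\|\zeta\|^2\mid B\big]\le\|L\|^2(1+\tau r)=O^*(1).
\]

Take $\lceil\sqrt n\rceil$ independent draws. With probability $1-o(1)$, all of them satisfy \eqref{eq:good}, and by Chebyshev's inequality the average of $\zeta$ has norm at most $n^{-1/8}$. The average $\bar Z$ of $Z(X)$ then equals the average of $W^\top$, up to $O^*(n^{-1/8})$. Applying Proposition~\ref{prop:cut} to each $W$ gives
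\[
\epsilon^{-1}\ip{J}{\bar Z^\top}-c_\CG=\mc(\CG)+O^*(\sqrt\epsilon).
\]
Rounding to the nearest integer proves (b).

Finally, consider the measure $\pi_\xi$ of Corollary~\ref{cor:gibbs}. It conditions only on $B$, so the law of $\Gamma$ given $B$ is unchanged. As shown in the proof of that corollary, \eqref{eq:good} fails under $\pi_\xi$ with probability at most $\exp(-n^{8/9}/3)$. The same argument now gives $\bar Z=\diag(\xi)+O^*(\epsilon)$, which determines $\xi$. \qed

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}

The next lemma concerns an unbalanced Procrustes problem, written in terms of projectors. The NP-hardness of that problem is due to \citet{shu}. We need a version with polynomially bounded data and a linear readout, which we prove directly.

\begin{lemma}\label{lem:proc}
Let $\CG$ have $s$ vertices, let $3s\le r\le\kappa$, and put $d=r+s$. In time $\kappa^{O(1)}$ one can compute a symmetric $H\in\RR^{d\times d}$, a matrix $N\in\RR^{d\times2s}$ and a linear functional $\ell_0$, all of norm $O^*(1)$, and a number $\gamma=\Omega^*(1)$, with the following property. For orthogonal projectors $P$ of rank $r$ on $\RR^d$, let
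\[
g(P)=\ip HP+2\|PN\|_* .
\]
If $g(P)\ge\max g-\gamma$, then $|\ell_0(P)-\mc(\CG)|\le1/8$.
\end{lemma}

\begin{proof}
Let $\epsilon>0$ be small. The implied constants in this proof do not depend on $\epsilon$, and at the end we set $\epsilon=\kappa^{-C}$. Let $D=\diag(1,\dots,s)$. In this proof, let $J_{ij}=\operatorname{sign}(i-j)$ for $ij\in\CE$ and $J_{ij}=0$ otherwise. Define
\[
\Gamma=\begin{bmatrix}D&0\\0&-D\end{bmatrix},\qquad
\hat J=\begin{bmatrix}0&J\\J^\top&0\end{bmatrix},\qquad
G=sI+\Gamma,\qquad\alpha=\epsilon^3,\qquad\gamma=\epsilon^9 .
\]
Split $\RR^d=\RR^{r-s}\oplus\RR^{2s}$, fix any $N_0\in\St(r-s,2s)$, and put
\[
N=\begin{bmatrix}N_0\\ \sqrt\alpha\,G^{1/2}\end{bmatrix},\qquad
H=\epsilon^{-18}I\ \oplus\ \Big(-\alpha G+\frac{\alpha^2}{4}G^2+\frac{\alpha^2\epsilon}{8}(\Gamma\hat J+\hat J\Gamma)\Big).
\]

\emph{Reduction to the second block.} Let $g(P)\ge\max g-\gamma$, and write $P$ in blocks. Apart from the term $\epsilon^{-18}\tr P_{11}$, the function $g$ is bounded by $O^*(1)$ and is $O^*(1)$-Lipschitz. So $\tr(I-P_{11})=O^*(\epsilon^{18})$. From $P^2=P$ and $\tr P=r$ we get
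\[
\|P_{12}\|^2=\tr(P_{11}-P_{11}^2)=O^*(\epsilon^{18}),\quad P_{22}-P_{22}^2=O^*(\epsilon^{18}),\quad\tr P_{22}=s+O^*(\epsilon^{18}).
\]
Hence $P=I\oplus P'+O^*(\epsilon^9)$ for a projector $P'$ of rank $s$, and $g(I\oplus P')\ge\max g-O^*(\epsilon^9)$.

\emph{Expansion.} For any projector $P'$ of rank $s$, put $R=2P'-I$. Then
\begin{align*}
2\|(I\oplus P')N\|_*&=2\tr(I+\alpha G^{1/2}P'G^{1/2})^{1/2}\\
&=4s+\alpha\tr(GP')-\tfrac{\alpha^2}{4}\tr(GP'GP')+O^*(\alpha^3).
\end{align*}
Since $R$ is orthogonal, the parallelogram law gives
\begin{align*}
\tr(GP'GP')&=\tr(G^2P')-\tfrac18\|\Gamma R-R\Gamma\|^2\\
&=\tr(G^2P')-\tfrac12\|\Gamma\|^2+\tfrac18\|\Gamma R+R\Gamma\|^2 .
\end{align*}
With our choice of $H$, it follows that
\[
g(I\oplus P')=\text{const}-\frac{\alpha^2}{32}h(R)+O^*(\alpha^3),\qquad h(R)=\|\Gamma R+R\Gamma-\epsilon\hat J\|^2 .
\]
The projector found above therefore has $h(R)\le\min h+O^*(\epsilon^3)$.

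\emph{Decoding.} Write $R=\left[\begin{smallmatrix}R_1&Q\\Q^\top&R_2\end{smallmatrix}\right]$, and put $x_{ij}=|i-j|q_{ij}/\epsilon$ for $i\ne j$. Then
\begin{equation}\label{eq:hR}
h(R)\ge4\|R_1\|^2+2\epsilon^2\sum_{i\ne j}\big(x_{ij}-1_{\{ij\in\CE\}}\big)^2,
\end{equation}
with equality if $R_1=R_2=0$.

For a maximum cut $\xi$, take $R_1=R_2=0$ and $Q=\exp(\epsilon K)\diag(\xi)$. Here $K_{ij}=\xi_j/|i-j|$ on the cut edges and $K_{ij}=0$ elsewhere, so $K$ is skew-symmetric. This shows that $\min h/(4\epsilon^2)\le|\CE|-\mc(\CG)+O^*(\epsilon)$.

For our near-minimizer, \eqref{eq:hR} shows that $R_1$ and the off-diagonal entries of $Q$ are $O^*(\epsilon)$. As $QQ^\top=I-R_1^2$, there are signs $\xi_i$ with $q_{ii}=\xi_i+O^*(\epsilon^2)$ and $\xi_ix_{ji}+\xi_jx_{ij}=O^*(\epsilon)$. Put $y_{ij}=(x_{ij}+x_{ji})/2$. On uncut edges $y_{ij}=O^*(\epsilon)$, so \eqref{eq:hR} gives
\[
\frac{h(R)}{4\epsilon^2}\ge|\CE|-\cut(\xi)+\sum_{\text{cut edges}}(y_{ij}-1)^2-O^*(\epsilon).
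\]
Hence $\xi$ is a maximum cut, and $\sum_{ij\in\CE}y_{ij}=\mc(\CG)+O^*(\sqrt\epsilon)$. This sum is a linear function of the entries of $I\oplus P'$, of norm $O^*(1/\epsilon)$. We take it as $\ell_0$. Evaluating it at $P$ instead changes it by $O^*(\epsilon^8)$.
\end{proof}

We now prove the theorem in three steps.

\medskip\noindent\textbf{Step 1: the data.} Multiply $A$ on the right by $(T_aT_b^{-1})^{1/4}$, and $B$ by the inverse of this matrix. This leaves $X$ unchanged and turns both precision matrices into $T=(T_aT_b)^{1/2}$. Let $-\ip{L_a}{A}-\ip{L_b}{B}$ be the linear terms of $\CH$ in the new variables. Then $L_a,L_b=O^*(1)$. Transposing if necessary, we may assume $\sigma_{2s}(L_a)=\Omega^*(1)$.

Take $H,N,\ell_0,\gamma$ from Lemma~\ref{lem:proc}. Let $V\in\St(r,2s)$ contain the top right singular vectors of $L_a$, and put $F=(L_a^+)^\top V$. Then $F=O^*(1)$ and $F^\top L_a=V^\top$. Choose $\beta=\Omega^*(1)$ with $\beta\le1$ and $\|2\beta FN^\top\|_2\le1/2$.

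Since $m,n\ge r+d$, there are frames $\Phi_\perp\in\St(m,d)$ and $\Psi\in\St(n,d)$ orthogonal to the columns of $L_a$ and $L_b$, respectively. Define $\Phi\in\St(m,d)$ by \eqref{eq:frame}, with $2\beta N$ in place of $N_a$. Then $\Phi^\top L_a=2\beta NV^\top$ and $\Psi^\top L_b=0$. Set
\[
Y=t^2\,\Phi\Psi^\top+\frac{\beta}{\tau t}\,\Phi H\Psi^\top,\qquad\ell(X)=\ell_0(\Phi^\top X\Psi/t^2).
\]
The implied constants below do not depend on $t$, and we finally take $t=\kappa^C$ with $C$ large.

In the variables $\tilde A=A/t$ and $\tilde B=B/t$, we have $\CH=\text{const}+\CH_0-tf$, where
\begin{align*}
\CH_0&=\frac{\tau t^4}{2}\rho^2+\frac{t^2}{2}\big(\|\tilde AT^{1/2}\|^2+\|\tilde BT^{1/2}\|^2-2\tr T\big),\qquad\rho^2=\|\Phi\Psi^\top-\tilde A\tilde B^\top\|^2-s,\\
f&=\beta\ip{\Phi H\Psi^\top}{\tilde A\tilde B^\top}+\ip{L_a}{\tilde A}+\ip{L_b}{\tilde B}.
\end{align*}
At $(\tilde A,\tilde B)=(\Phi U,\Psi U)$ with $U\in\St(d,r)$, we have $\CH_0=0$ and
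\begin{equation}\label{eq:fg}
f=\beta\big(\ip{H}{UU^\top}+2\ip{NV^\top}{U}\big)\le\beta g(UU^\top).
\end{equation}
Equality holds after a suitable right rotation of $U$. So there is a point $z_0$ of this form at which $\CH_0-tf=-t\beta\max g$.

\medskip\noindent\textbf{Step 2: points of low energy.} Suppose that $\CH\le\CH(z_0)+\sqrt t$, that is,
\begin{equation}\label{eq:low}
\CH_0-tf\le-t\beta\max g+\sqrt t .
\end{equation}
Write $\tilde A=\tilde US$ with $\tilde U\in\St(m,r)$ and $S$ positive semidefinite. Splitting along the column space of $\tilde U$ gives
\begin{equation}\label{eq:rho}
\rho^2=\|(I-\Phi\Phi^\top)\tilde U\|^2+\|\Psi\Phi^\top\tilde U-\tilde BS\|^2\ge0 .
\end{equation}
We also have $|f|\le O^*(1)(1+\|\tilde A\|^2+\|\tilde B\|^2)$. So \eqref{eq:low} implies in turn that $\tilde A,\tilde B=O^*(1)$, that $\CH_0\le O^*(t)$, and that $\rho=O^*(1/t)$.

Let $U\in\St(d,r)$ be the polar factor of $\Phi^\top\tilde U$. By \eqref{eq:rho}, $\tilde U=\Phi U+O^*(\rho)$ and $\tilde BS=\Psi U+O^*(\rho)$. Hence $S^{-1}=O^*(1)$ and $\tilde B=\Psi US^{-1}+O^*(\rho)$. Substituting,
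\[
\CH_0\ge\frac{\tau t^4}{2}\rho^2-O^*(t^2)\rho+\frac{t^2}{2}\|(S-S^{-1})T^{1/2}\|^2\ge\Omega^*(t^2)\|S-I\|^2-O^*(1).
\]
It follows that $S=I+O^*(t^{-1/2})$, and so $(\tilde A,\tilde B)=(\Phi U,\Psi U)+O^*(t^{-1/2})$. It also follows that $\CH_0\ge-O^*(1)$. Now \eqref{eq:fg} and \eqref{eq:low} give
\[
g(UU^\top)\ge\max g-O^*(t^{-1/2})\ge\max g-\gamma .
\]
Since $\Phi^\top X\Psi/t^2=UU^\top+O^*(t^{-1/2})$, Lemma~\ref{lem:proc} yields $|\ell(X)-\mc(\CG)|\le1/4$.

\medskip\noindent\textbf{Step 3: mode, draws and mean.} Every global mode satisfies \eqref{eq:low}. By Lemma~\ref{lem:tail},
\[
\pi\big(\CH\ge\CH(z_0)+u\big)\le\exp\big(O^*(\log t)-u/2\big).
\]
So a posterior draw satisfies \eqref{eq:low} with probability at least $1-e^{-\sqrt t/4}\ge1-e^{-\kappa}$.

Finally, $|\ell(X)|\le O^*(1)(1+\CH)$ everywhere, and $\CH(z_0)=O^*(t^4)$. By integrating the tail bound, the points violating \eqref{eq:low} contribute at most $O^*(t^4)e^{-\sqrt t/4}\le1/12$ to the expectation of $|\ell(X)-\mc(\CG)|$. As $\ell$ is linear, the claim for the posterior mean follows. \qed

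\end{document}
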